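# Can we tell whether a model of language evolution scales up?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian models of language evolution are simulated on tiny lexicons, and their learners can face an NP-hard problem. A proposed remedy is to constrain the models until learning is tractable. We ask whether this would let us tell which regularities survive as lexicons grow. We study transmission chains with two signals, literal speakers and a fixed positive error rate. Learners adopt the most probable lexicon under a bias specified by one convex quadratic formula at all sizes. For each fixed model of this kind, both learning and the equilibrium are computable in time polynomial in the lexicon size. Yet it is undecidable, given the model, whether a simple regularity holds at equilibrium in the limit of large lexicons. The reason is that lexicon size can act as the running time of an arbitrary program. When the model is part of the input, prediction at a single size is PSPACE-hard, even with polynomial-time learners. In contrast, equilibrium frequencies converge at a computable rate if learners know the error rate and sample from their posterior, or if every referent must have exactly one signal.

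**Keywords:** language evolution, iterated learning, scaling, undecidability, computational complexity

## Introduction

> *a large change in size inevitably carries with it a change of form*
> Haldane (1926)

Simulated languages have a few words, and real ones have tens of thousands. Woensdregt et al. (2021) showed that faster computers will not close this gap. In their formalization of iterated learning, finding the most probable lexicon is NP-hard, and so is computing one generation of cultural evolution. They concluded that we cannot know whether regularities found in toy models carry over to large lexicons. They recommended looking for constraints that make learning tractable.

Suppose that this programme succeeds, so that we have a model with fast learners which can be run at any size. Could we then work out whether its regularities scale up?

In general we could not. We exhibit a class of models in which learning is tractable and the scaling question is undecidable. These models need no pragmatic reasoning and no selection, and their biases conceal no hard search problem. The difficulty comes from transmission. Sampling noise shrinks as the lexicon grows, and a chain of learners can use the extra precision to carry out a longer computation. We also identify two restrictions, each of which removes this possibility.

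## Models of language evolution and their limits

In iterated learning, each agent acquires a language from the speech of its predecessor. If learners sample from a correctly specified posterior, the chain converges to their prior (Griffiths & Kalish, 2007). Learners who maximize the posterior can instead amplify weak biases (Kirby, Dowman, & Griffiths, 2007). Later analyses concern how quickly a chain forgets its origin (Rafferty, Griffiths, & Klein, 2014) and how to prevent this (Chazelle & Wang, 2016). The strongest complexity result that we know for these chains is the NP-hardness of a single generation.

Related limits are known elsewhere. PSPACE-hardness arises in spatial evolutionary games (Ibsen-Jensen, Chatterjee, & Nowak, 2015) and in Bayesian opinion exchange (Hązła et al., 2018). Large-system behaviour can be undecidable in quantum spin models (Cubitt, Pérez-García, & Wolf, 2015), and stationary probabilities can be uncomputable for infinite-state random walks (Gamarnik, 2002). Adding noise to a compact dynamical system typically makes its equilibrium computable (Braverman, Grigo, & Rojas, 2012), with a space requirement governed by the logarithm of the inverse noise level (Braverman, Rojas, & Schneider, 2015). Uncomputability can return as the noise vanishes, as Marsan and Sablik (2024) show for cellular automata.

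From this work we borrow the ideas of restarting an embedded machine and of treating low noise as a computational resource. We also use the simulation of machines by recurrent networks due to Siegelmann and Sontag (1995). The new task is to obtain such behaviour when the update rule cannot be designed freely. Our agents must apply Bayes' rule with a convex, pairwise bias, and our noise is just their speech.

## Computational-level model of scaling

We specialize CULTURAL LANGUAGE EVOLUTION (Woensdregt et al., 2021) to one parent, one child and one agent type. There are two signals, $a$ and $b$. Referents fall into $K$ categories with $n$ members each, and we call $n$ the *size*. A lexicon $l$ is any signal-referent mapping, so each entry $l(r)$ is one of $\emptyset,\{a\},\{b\},\{a,b\}$.

The parent names every referent once, independently. If the entry is a single signal, the parent uses it with probability $1-\eta$ and uses the other signal otherwise. If the entry is $\emptyset$ or $\{a,b\}$, the parent chooses uniformly. This is the production model that learners assume. A production error then flips the signal with probability $\varepsilon$.

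Throughout, $\eta,\varepsilon\in[0,\frac12)$ are arbitrary fixed rationals, not both zero. The total error rate is
$$q=\eta(1-\varepsilon)+\varepsilon(1-\eta)\in(0,\tfrac12).$$
Learners ignore errors when $\eta=0$, and they know the error rate when $\varepsilon=0$.

Let $\alpha_i,\beta_i,\nu_i$ be the fractions of entries in category $i$ that equal $\{a\},\{b\},\emptyset$, respectively. Collect them in a vector $x(l)$. The learner bias is
$$\Pr(l)\;\propto\;2^{-nQ(x(l))}\prod_r w(l(r)).\tag{1}$$
Here $w$ gives each of the four entries a positive rational weight, and $Q$ is a strictly convex quadratic polynomial with rational coefficients. Thus entries interact only in pairs, and only through their categories. A *model* is a triple $(K,w,Q)$, and the same triple is used at every size.

In LANGUAGE LEARNING the child adopts a lexicon that maximizes bias times likelihood, breaking ties uniformly. Every possible data set has probability at least $q^{Kn}$ under every parent. The chain therefore converges to a unique stationary distribution, its *equilibrium*.

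We follow one simple regularity: that $\beta_1>q/4$, so that more than a fixed share of the first category is named by $b$ alone. Write $p_n$ for its equilibrium probability at size $n$.

> **SCALING**
> **Input:** A model $(K,w,Q)$.
> **Output:** Whether $p_n\to1$ as $n\to\infty$.

> **EQUILIBRIUM PREDICTION**
> **Input:** A model and a size $n$ in unary, such that $p_n\ge2/3$ or $p_n\le1/3$.
> **Output:** Which of the two holds.

## Computational complexity analyses

We state the results here and prove them in the supplementary materials.

**Theorem 1.** *For each fixed model, LANGUAGE LEARNING and the exact value of $p_n$ are computable in time polynomial in $n$.*

The degree of the polynomial may depend on $K$. The models built for our negative results are easier still. Their learners only evaluate an affine function and round it, which takes time polynomial in $n$ and in the description of the model.

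For the main result, consider a *counter machine*. It has finitely many states, some of them *lit*, and finitely many nonnegative counters, initially zero. At each step it reads its state and which counters are zero. It then changes state and adds $-1$, $0$ or $1$ to each counter. Such machines can simulate any Turing machine (Minsky, 1967). Let the machine run forever, and let $\operatorname{lit}(T)$ be the fraction of its first $T$ steps spent in lit states.

**Theorem 2.** *From any counter machine one can compute a model and integers $B\ge2$ and $C$ such that, for all $n\ge2$,*
$$\bigl|\,p_n-\operatorname{lit}(\lceil\log_B n\rceil)\,\bigr|\le \frac{C}{\sqrt{\log n}}.$$
*The same estimate holds if $p_n$ is replaced by the expected fraction of the first $2\lceil\log^2n\rceil$ generations that show the regularity, starting from any lexicon.*

Multiplying the lexicon size by $B$ thus buys one more step of an arbitrary program. Knowing what happens in all large lexicons means knowing the whole future of that program.

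**Corollary 3.**

1. *SCALING is undecidable, even under the promise that $p_n$ tends to $0$ or to $1$.*
2. *For every computable function $F$ there are a model $\mathcal M$ and a size $n_0$ such that $p_n>0.99$ whenever $n_0\le n\le F(\mathcal M,n_0)$, and yet $p_n\to0$.*
3. *From any computable sequence of rationals $a_j\in[0,1]$ one can compute a model with $\liminf p_n=\liminf a_j$ and $\limsup p_n=\limsup a_j$.*
4. *SCALING is $\Pi^0_3$-complete.*

Part 2 says that no computable range of simulations is always wide enough. Part 3 says that $p_n$ may oscillate forever, or converge to an uncomputable number. Part 4 says that even an oracle for the halting problem would not decide SCALING.

**Theorem 4.** *EQUILIBRIUM PREDICTION is PSPACE-hard, even on a class of models for which LANGUAGE LEARNING takes time polynomial in $n$ and in the description of the model.*

So the outcome of evolution can be hard to predict at a specified, finite size, although every generation is easy to compute. Our last result shows which assumptions matter.

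**Theorem 5.** *Modify the chain in either of the following ways:*

- *(a) $\varepsilon=0$, and learners sample from their posterior;*
- *(b) learners maximize as before, but only the entries $\{a\}$ and $\{b\}$ are allowed.*

*Then from the model one can compute a constant $C$ and, to any precision, a point $x^*$ such that at equilibrium*
$$\mathbb E\,\|x(l)-x^*\|_2^2\le C/\sqrt n .$$

Unless the corresponding frequency $\beta_1^*$ lies exactly on the threshold $q/4$, it follows that $p_n$ tends to $0$ or $1$, and we can compute which. Part (a) combines the theorem of Griffiths and Kalish with standard counting. Part (b) rests on a convex potential that transmission drives down. Together they show that the undecidability depends both on how learners choose and on their freedom to give a referent two names.

## Discussion

Tractable learners let us run a model, but they do not guarantee that we can extrapolate from it. We consider three objections to this conclusion.

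First, our biases are engineered, and the construction uses exact coefficients. It does not show that any published simulation is misleading, or that a randomly chosen model would be. It shows that no general method can certify scaling for a class with very simple ingredients. Nor would it help to require weak interactions. In our construction $Q$ can be multiplied by any positive factor below one, even a factor that depends on $n$, without changing the chain. The bias can thereby be brought arbitrarily close to one that treats all referents independently.

Second, human lexicons are finite, and the constants in Theorem 2 are very large. That theorem limits arguments about large lexicons in general, and makes no numerical prediction at human scale. For a fixed model one can always compute the answer at the size of interest. Theorem 4 shows that this route, too, has no generally efficient version unless P = PSPACE.

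Third, languages may never reach equilibrium. This is a fair reply to Theorem 4, whose chains may need exponentially many generations. It does not apply to Theorem 2, where the effect is visible within $O(\log^2 n)$ generations from any start.

A theory of language evolution therefore needs two separate arguments: that its learners are tractable, and that its predictions are stable under growth. Theorem 5 supplies the second in two cases. We leave open what happens for learners who lie between sampling and maximizing.

## Supplementary materials: proofs

Write $\operatorname{clip}(z;u,v)$ for the point of $[u,v]$ nearest to $z$, and put $\sigma(z)=\operatorname{clip}(z;0,1)$ and $z^+=\max(z,0)$. Unmarked norms are maximum norms, and $\log$ is the natural logarithm. A *network* is a map $u\mapsto\sigma(Wu+h)$, with $W$ and $h$ rational and $\sigma$ applied coordinatewise.

### Proof of Theorem 1

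The posterior weight of a lexicon depends only on the table counting its referents by category, signal heard and entry. There are polynomially many tables. Each weight is a rational of polynomial length times $2^{j/(Dn)}$, where $D$ is a fixed integer and $j=O(n^2)$ is an integer. Weights can be compared exactly by raising them to the power $Dn$. The number of lexicons with a given table is a product of multinomial coefficients. This solves the learning problem.

It also shows that $x(l)$ follows a Markov chain with polynomially many states and rational transition probabilities computable in polynomial time. Solving a linear system gives $p_n$. ∎

### What a learner can compute

Let $y_i$ be the fraction of category $i$ that the learner heard named by $b$.

**Lemma 6.** *From a rational affine map $g:\mathbb R^K\to\mathbb R^K$ one can compute in polynomial time a model with the following property. At every size and for all data, the most probable lexicons are exactly those in which:*

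- *referents heard with $a$ have entry $\{a\}$;*
- *referents heard with $b$ have entry $\{b\}$ or $\{a,b\}$;*
- *each $\beta_i$ is a point of $\{0,\frac1n,\dots,y_i\}$ nearest to $g_i(y)$.*

*Proof.* Let $w(\{b\})=1/(2(1-\eta))$, and let the other weights be $1$. Put $Q=\delta Q_0$, where
$$Q_0=\sum_i\Bigl[\bigl(\beta_i-g_i(\mathbf 1-\alpha)\bigr)^2+\alpha_i^2+\nu_i^2\Bigr].$$
This is the squared Euclidean length of an invertible affine image of $x$, so it is strictly convex. Changing one entry changes $nQ_0$ by at most a constant $L_0$, obtained by bounding the gradient on the unit cube. Choose a rational $\delta>0$ with $2^{\delta L_0}<2(1-\eta)$.

Each referent contributes the following factor, its weight times its likelihood, to the posterior.

| Signal heard | $\{a\}$ | $\{b\}$ | $\emptyset$ or $\{a,b\}$ |
|---|---|---|---|
| $a$ | $1-\eta$ | $\eta/(2(1-\eta))$ | $1/2$ |
| $b$ | $\eta$ | $1/2$ | $1/2$ |

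Consider a lexicon of positive posterior probability. If a referent heard with $a$ lacks the entry $\{a\}$, assigning it that entry multiplies its factor by at least $2(1-\eta)$. If a referent heard with $b$ has entry $\{a\}$, changing this to $\{b\}$ multiplies its factor by $1/(2\eta)\ge2(1-\eta)$. Both gains exceed any loss through $Q$.

So in a maximizer, $\{a\}$ is given to exactly the referents heard with $a$, and $\alpha=\mathbf 1-y$. Among such lexicons the product of the factors is constant. It remains to minimize $\sum_i[(\beta_i-g_i(y))^2+\nu_i^2]$ subject to $\beta_i+\nu_i\le y_i$, which gives the claim. ∎

### What a chain can compute

Let $l_k$ be the lexicon of generation $k$, and let $y^k$ be the frequencies of $b$ in its speech. The initial lexicon may have any distribution.

**Lemma 7.** *There are constants $c,C,t_0>0$, depending only on $q$, with the following property. From a network with $d$ units one can compute in polynomial time a model as in Lemma 6 with $K=4d$, and vectors $U_t,V_t\in\mathbb R^d$, such that $U_t$ is a function of $y^{2t}$, $V_{t,j}=2\beta_j(l_{2t})/q$, and:*

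- *(a) For $t\ge t_0$ and $0<\Delta\le1$, with probability at least $1-Cd\exp(-cn\Delta^2)$, both $U_{t+1}$ and $V_{t+1}$ are within $\Delta$ of $\sigma(WU_t+h)$.*
- *(b) Given the history up to and including $l_{2t}$, the coordinates of $U_t$ are independent. Each is a constant plus a sum of $2n$ independent centred variables, each bounded by $C/n$ and of variance at least $c/n^2$.*

In particular, generation $2t$ shows the regularity exactly when $V_{t,1}>\frac12$.

*Proof.* Put $\rho=\frac12-q$. The entries $\{a\},\{a,b\},\{b\}$ yield $b$ with probabilities $q,\frac12,1-q$. By Lemma 6,
$$y_i^{k+1}=q+\rho y_i^k+\rho\operatorname{clip}(g_i(y^k);0,y_i^k)+\xi_i^{k+1}.\tag{2}$$
Here $\xi_i^{k+1}$ is a centred average of $n$ conditionally independent Bernoulli variables, plus a rounding error of at most $1/n$. Hoeffding's inequality gives $\Pr(|\xi_i^{k+1}|>z)\le C\exp(-cnz^2)$ for $0<z\le1$.

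We use $2d$ *worker* categories. Each worker $i$ has a *recorder* category $i^*$, which stores $y_i^k$ so that this term can be subtracted from (2).

*Recorders.* Let $m$ be the midpoint of the interval $(q/(1-\rho),\frac12)$. Put
$$m_1=m-q-\rho m,\qquad m_2=q+2\rho m-m,\qquad s=\tfrac14\min(m_1,m_2).$$
Then $0<s\le\frac14$. Set $g_{i^*}(y)=(m+sy_i-q)/\rho-y_{i^*}$. For $e_k=y^k_{i^*}-m$, equation (2) becomes
$$e_{k+1}=\operatorname{clip}\bigl(sy_i^k;\,-m_1+\rho e_k,\;m_2+2\rho e_k\bigr)+\xi_{i^*}^{k+1}.$$
Since $sy_i^k\in[0,s]$, the clipped term has absolute value at most $\max(s,2\rho|e_k|)$.

Suppose that $\|\xi\|\le2qs=(1-2\rho)s$ for $j$ consecutive generations. By induction, at the end of this stretch $|e|\le\max(2s,\,s+(2\rho)^j)$. Choose $k_0\ge1$ with $(2\rho)^{k_0}\le s$. After $k_0$ such generations, every recorder has $|e|\le2s$, and every worker has $y_i\ge q-2qs\ge q/2$. Call a generation with these two properties *settled*. Any given generation $k\ge k_0$ is settled with probability at least $1-Cd\exp(-cn)$.

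If generation $k$ is settled, the clipping interval contains $[0,s]$. Hence $e_{k+1}=sy_i^k+\xi^{k+1}_{i^*}$.

*Workers.* Define the affine readout
$$v_i(y)=\frac2q\left(\frac{y_i-q}{\rho}-\frac{y_{i^*}-m}{s}\right),$$
and write $g_i=\frac q2f_i$. If generation $k$ is settled, then (2) and Lemma 6 show that both $v_i(y^{k+1})$ and $2\beta_i(l_{k+1})/q$ equal
$$\min\bigl(\kappa,\,f_i(y^k)^+\bigr)+O(\|\xi^{k+1}\|+1/n),\qquad \kappa=2y_i^k/q\ge1.\tag{3}$$
The implied constant depends only on $q$.

Name the workers $1,\dots,d$ and $1',\dots,d'$, and let $v=(v_1,\dots,v_d)$. Set
$$f_{j'}(y)=1-(Wv(y)+h)_j,\qquad f_j(y)=1-v_{j'}(y),\qquad U_t=v(y^{2t}).$$
For all real $z$ and all $\kappa,\kappa'\ge1$,
$$\min\Bigl(\kappa,\bigl(1-\min(\kappa',(1-z)^+)\bigr)^+\Bigr)=\sigma(z).$$
The outer operation is 1-Lipschitz in the inner minimum. Applying (3) in two successive generations therefore proves (a), after adjusting $c$ and $C$. When $\Delta=O(1/n)$, the bound is made trivial by enlarging $C$.

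For (b), note that $U_{t,j}$ is an affine function of the $2n$ utterances in categories $j$ and $j^*$. Each is a Bernoulli variable with parameter in $[q,1-q]$. ∎

We use (b) through the Berry–Esseen theorem. If independent centred variables are bounded by $\mu$ and have total variance $v^2$, the distribution function of their sum is within $\mu/v$ of the corresponding normal one. Thus any nonzero signed sum of at most four coordinates of $U_t$ is conditionally within $O(n^{-1/2})$ of a normal variable of variance $\Theta(1/n)$. All these constants depend only on $q$.

### Networks simulate counter machines

The next lemma is a version of Siegelmann and Sontag's (1995) construction.

**Lemma 8.** *From a counter machine one can compute a network whose orbit $u_0^*=0,u_1^*,\dots$ has first coordinate $o_t\in\{0,1\}$ and satisfies $\sum_{t<4T}o_t=4T\operatorname{lit}(T)+O(1)$.*

*Proof.* Encode the state by indicators $s_i$, and a counter value $j$ by $z=1-2^{-j}$. Then $\sigma(2z)$ tests for a nonzero value. The counter operations are $f(z)=z$, $(1+z)/2$ and $2z-1$. Arrange four layers in a cycle.

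1. The first layer holds the encoded configuration.
2. The second copies it and computes the tests.
3. The third copies the counters and computes an indicator $I$ for each combination of a state and a pattern of tests. It uses the formula $\sigma(\sum\text{literals}-\#\text{literals}+1)$ for a conjunction.
4. The fourth copies each $I$ and computes $\sigma(f(z)+I-1)$ for each counter, where $f$ is the operation prescribed in case $I$.

The next configuration consists of sums of units in the fourth layer. An all-zero layer produces an all-zero next layer.

Add two units with updates $e'=1$ and $e_1'=\sigma(1-e)$. The second equals $1$ only at time $1$, and we add it to the input of the start state. The first layer now holds the configuration after $j$ steps at time $4j+2$, and is zero at all other times. Finally, let $o'=\sigma(o+\sum_{\text{lit}}s_i-\sum_{\text{unlit}}s_i)$. ∎

### Proof of Theorem 2

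Noise eventually corrupts any such simulation. We add a timer that amplifies the noise faster than the machine does, and restarts the machine before it goes wrong.

*The timer.* Take the network $(W,h)$ of Lemma 8. Let $L=\max(2,\|W\|)$, using the maximum absolute row sum, and let $H=4L+2\|h\|$. An integer $G\ge2L$ will be fixed below. Add four units $z_1,\dots,z_4$, and abbreviate
$$\phi=z_1+z_2-z_3-z_4,\qquad\psi=z_1+z_2.$$
The new updates are
$$z_{1,2}'=\sigma(\pm G\phi),\qquad z_{3,4}'=\sigma(\pm G\phi-1),\qquad u'=\sigma(Wu+h-H\psi\mathbf 1).$$
Without noise, $\psi'=\sigma(G|\phi|)$ and $\phi'=\Phi(\phi)$, where
$$\Phi(z)=\bigl(1-\bigl|G|z|-1\bigr|\bigr)^+.$$
Apply Lemma 7 to this enlarged network. Write $u_t,\phi_t,\psi_t$ for the values read from $U_t$. Call $t$ a *reset* if $|\phi_t|\ge2/G$.

Let $\Lambda\subset[0,2/G]$ be the Cantor set generated by the maps $z\mapsto z/G$ and $z\mapsto(2-z)/G$. Put $D(z)=\operatorname{dist}(|z|,\Lambda)$. This function is 1-Lipschitz, and $D(z)\le|z|$. We need two facts.

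**(i)** If $|z|\le2/G$, then $D(\Phi(z))\ge G\,D(z)$.

Indeed, one of the two generating maps sends $\Phi(z)$ to $|z|$. It sends $\Lambda$ into $\Lambda$ and divides distances by $G$.

**(ii)** Every interval of length $30\theta$ contains an interval of length $\theta$ on which $D\ge\theta$.

By symmetry, it suffices to treat an interval $J\subset[0,\infty)$ of length $15\theta$. If $J\cap\Lambda$ has at least two points, take the smallest interval of the Cantor construction that contains it. The central gap of that interval lies in $J$, and is at least as long as either of its two children. Removing the children from $J$ leaves at most three intervals free of $\Lambda$. One of these has length at least $|J|/5=3\theta$, and its middle third works. If $J\cap\Lambda$ has at most one point, the claim is immediate.

*A likely event.* Let $n$ be large, and choose an integer $A$ with $cA^2\ge3$, where $c$ comes from Lemma 7. Put
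$$\Delta=A\sqrt{\frac{\log\log n}{n}},\qquad\theta=\frac{8\Delta}{G-1},$$
$$\tau=\lceil\log_G\sqrt n\rceil,\qquad k=\lceil\sqrt{\log n}\rceil,\qquad N=\lceil\log^2n\rceil.$$
Call $t$ a *kick* if $D(\phi_t)\ge\theta$. Condition on the history up to $l_{2t}$. By (ii), there is an interval of length $\theta$, within $30\theta$ of the conditional mean of $\phi_t$, on which $D\ge\theta$. By Berry–Esseen, the conditional probability of a kick is at least
$$c_1\theta\sqrt n\,\exp(-C_1n\theta^2)-O(n^{-1/2}),$$
with $c_1,C_1$ depending only on $q$. The exponential equals $(\log n)^{-64C_1A^2/(G-1)^2}$. Fix $G$ so large that $64C_1A^2/(G-1)^2\le1/5$. Since $\theta\sqrt n\to\infty$, the probability of a kick is at least $(\log n)^{-1/4}$ for large $n$.

Consider the window of times $t_0,\dots,t_0+N$. By a union bound, the following both hold with probability $1-O(1/\log n)$:

- every step in the window has error at most $\Delta$, in the sense of Lemma 7(a);
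- every $k$ consecutive times in the window contain a kick.

Indeed, the failure probabilities are $O(N(\log n)^{-3})$ and $O(N\exp(-(\log n)^{1/4}))$. Assume both events from now on, and consider only times in the window.

*Resets are frequent.* If $t$ is not a reset, then (i) gives $D(\phi_{t+1})\ge G\,D(\phi_t)-4\Delta$. Equivalently,
$$D(\phi_{t+1})-\theta/2\ge G\bigl(D(\phi_t)-\theta/2\bigr).$$
Suppose $t$ is a kick and none of $t,\dots,t+\tau-1$ is a reset. Then $|\phi_{t+\tau}|\ge G^\tau\theta/2\ge\sqrt n\,\theta/2\ge1$, so $t+\tau$ is a reset. Hence every $\tau+k$ consecutive times contain a reset.

*A reset starts a long, faithful run.* Let $t$ be a reset. Then $\Phi(\phi_t)=0$, so $|\phi_{t+1}|\le4\Delta$. Since $\Phi(z)\le G|z|$,
$$|\phi_{t+j}|\le4\Delta G^j\quad(j\ge1),\qquad|\psi_{t+j}|\le6\Delta G^j\quad(j\ge2).$$
Also $\psi_{t+1}\ge1-2\Delta\ge\frac12$ and $\|u_{t+1}\|\le2$. By the choice of $H$, every machine unit has nonpositive input at time $t+1$.

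Let $E_j$ be the larger of the distances from $u_j^*$ to the machine coordinates of $U_{t+2+j}$ and of $V_{t+2+j}$. We have shown that $E_0\le\Delta$, and
$$E_{j+1}\le LE_j+6H\Delta G^{j+2}+\Delta.$$
As $G\ge2L$, induction gives $E_j=O(\Delta G^j)$. For $j\le\tau-k$,
$$\Delta G^j\le A\sqrt{\log\log n}\;G^{1-k}\longrightarrow0.$$
Thus, for large $n$, none of $t+1,\dots,t+\tau-k$ is a reset. Moreover, for $0\le j\le\tau-k$ we have $V_{t+2+j,1}>\frac12$ exactly when $o_j=1$.

*Averaging.* Each stretch between consecutive resets has length $\tau+O(k)$. It contains $\sum_{j<\tau}o_j+O(k)$ times at which the regularity holds. Only $O(\tau)$ times in the window lie outside such stretches. The fraction of the window showing the regularity is therefore
$$\frac1\tau\sum_{j<\tau}o_j+O\Bigl(\frac k\tau+\frac\tau N\Bigr)=\operatorname{lit}(\lceil\log_Bn\rceil)+O\bigl((\log n)^{-1/2}\bigr),$$
where $B=G^8$, by Lemma 8.

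Now take expectations. Starting at equilibrium gives the estimate for $p_n$. For an arbitrary start, apply the argument both to the chain and to the chain shifted by one generation. This covers even and odd generations, and the first $t_0$ times contribute only $O(1/N)$. All constants and thresholds above are computable, and enlarging $C$ covers the small values of $n$. ∎

### Proof of Corollary 3

*Parts 1 and 2.* Let a counter machine simulate a given Turing machine. It stays lit until the simulation halts, and is unlit forever afterwards. By Theorem 2, $p_n\to0$ if the simulation halts, and $p_n\to1$ otherwise. This proves part 1.

Compute $n_0$ with $C/\sqrt{\log n_0}<0.01$. If the counter machine is lit for exactly $T$ steps, then $p_n>0.99$ for $n_0\le n\le B^T$. If part 2 failed for some $F$, every halting simulation would satisfy $T\le B^T<F(\mathcal M,n_0)$. This computable bound would decide the halting problem.

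*Part 3.* Write $a_j=P_j/N_j$ with $N_j\ge j$, not necessarily in lowest terms. In phase $j$, the machine repeats a cycle of $P_j+O(1)$ lit steps and $N_j-P_j+O(1)$ unlit steps. It times these by emptying counters into spare ones. In parallel, on other counters, it records elapsed time and prepares the next fraction.

It ends phase $j$ at the end of a cycle, at a time $T_j$ when the next fraction is ready and $T_j\ge j(T_{j-1}+N_{j+1})$. It can ensure the inequality by computing the right-hand side and counting down. Then $\operatorname{lit}(T_j)=a_j+o(1)$. For $T_j\le T\le T_{j+1}$, an unfinished cycle occupies only $O(T/j)$ steps. So $\operatorname{lit}(T)$ is within $o(1)$ of a convex combination of $a_j$ and $a_{j+1}$. Apply Theorem 2.

*Part 4.* The rationals $p_n$ are computable from the model and $n$, so the statement $p_n\to1$ is $\Pi_3^0$.

Conversely, take a statement $\forall i\,\exists j\,\forall m\,R(i,j,m)$ with $R$ decidable. Keep a candidate $j$ for each $i$, initially $0$, and interleave searches for counterexamples $m$. When the candidate for $i$ is refuted, increase it by one and output $1-2^{-i}$. At all other search steps, output $1$. This sequence tends to $1$ exactly when each $i$ is refuted only finitely often, that is, when the statement is true. Apply part 3. ∎

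### Proof of Theorem 4

Fix a polynomial-space machine and an input. For some polynomially bounded $\kappa$, it halts in fewer than $2^\kappa$ steps. Let its halting configurations be fixed points.

Define a map on triples consisting of an answer bit, a cyclic $\kappa$-bit counter and a configuration. The map always increments the counter. If the counter was nonzero, it advances the configuration by one step. Otherwise it records in the answer bit whether the configuration is accepting, and reloads the initial configuration. From any bit string, the answer bit is permanently correct after $2^{\kappa+1}$ iterations.

Compute this map by a polynomial-size layered circuit of NOR and COPY gates, with depth $m$ and $d$ gates. Feed the last layer back as the input, and let unit 1 be its answer bit. Under synchronous updates, unit 1 is correct after $N=m2^{\kappa+1}$ steps from any Boolean state.

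Implement the gates by
$$\sigma\bigl(n(\tfrac12-u_i-u_j)\bigr)\qquad\text{and}\qquad\sigma\bigl(n(u_i-\tfrac12)\bigr).$$
For $n\ge4$, these give exactly the right Boolean output on inputs within $1/8$ of Boolean values. Apply Lemma 7, and start the chain at equilibrium.

Call $t$ *sharp* if $\sigma(WU_t+h)$ is Boolean. A gate has a non-Boolean output only if a coordinate of $U_t$, or a sum of two, falls in a prescribed interval of length $1/n$. By Berry–Esseen, this has conditional probability $O(n^{-1/2})$, with a constant depending only on $q$. For $n\ge C'd^2$, with a suitable constant $C'$, each time is therefore sharp with conditional probability at least $\frac12$.

Let $\gamma=Cd\exp(-cn/64)$, which bounds the probability of an error above $1/8$ in one step. A sharp time followed by a smaller error is followed by a sharp time. The stationary probability $\pi$ of a non-sharp time thus satisfies $\pi\le\pi/2+\gamma$, so $\pi\le2\gamma$.

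With probability at least $1-(N+3)\gamma$, a given time $t\ge t_0$ is sharp and the next $N+1$ errors are at most $1/8$. In that case $V_{t+N+1,1}$ is within $1/8$ of the correct answer. A polynomially large $n$ makes $(N+3)\gamma\le1/3$. Hence $p_n\ge2/3$ on accepted inputs, and $p_n\le1/3$ on rejected ones. Lemma 6 gives the polynomial-time learner. ∎

### Proof of Theorem 5

*(a)* The joint distribution of parent and child is symmetric when the parent is drawn from the bias. So the equilibrium is the bias (Griffiths & Kalish, 2007).

By Stirling's formula, a feasible frequency vector $x$ has probability proportional to $2^{nf(x)+O(\log n)}$. Here $f$ is the sum of the category entropies, plus an affine function, minus $Q$. It has a unique maximizer $x^*$, and
$$f(x)\le f(x^*)-c\|x-x^*\|_2^2$$
for some $c>0$ computable from $Q$. This inequality also lets us approximate $x^*$ by grid search.

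Some feasible vector lies within $O(1/n)$ of $x^*$ and has value $f(x^*)-O(\log n/n)$. There are polynomially many feasible vectors, so
$$\Pr(\|x-x^*\|_2^2>z)\le n^{O(1)}2^{-cnz}.$$
Integrating gives $\mathbb E\|x-x^*\|_2^2=O(\log n/n)$ for $n\ge2$, which suffices.

*(b)* The frequencies are now determined by $\beta\in[0,1]^K$. Given the parent's $\beta$, the data $y$ have mean $\bar y=(1-2q)\beta+q\mathbf 1$ and coordinate variances at most $1/(4n)$.

If $\eta=0$, the child copies the data. The mean squared distance from $\frac12\mathbf 1$ then contracts by the factor $(1-2q)^2$, up to an additive $O(1/n)$, and the claim follows.

Otherwise, write the bias as proportional to $2^{-nP(\beta)}$, with $P$ a strictly convex quadratic. Put $\lambda=\log_2((1-\eta)/\eta)$. A lexicon with frequencies $\beta'$ disagrees with the data on at least $n\|\beta'-y\|_1$ referents, and this bound is attained. So the child's $\beta'$ minimizes $P(\beta')+\lambda\|\beta'-y\|_1$ over the grid.

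Let $\beta^*$ minimize the potential
$$E(\beta)=P(\beta)+\lambda\|\beta-\tfrac12\mathbf 1\|_1$$
over the cube. Compare $\beta'$ with a grid point nearest to $z=(1-2q)\beta+2q\beta^*$. The triangle inequality gives
$$\begin{aligned}
E(\beta')&\le P(\beta')+\lambda\|\beta'-y\|_1+\lambda\|y-\tfrac12\mathbf 1\|_1\\
&\le P(z)+\lambda\|z-\bar y\|_1+\lambda\|\bar y-\tfrac12\mathbf 1\|_1+2\lambda\|y-\bar y\|_1+O(1/n)\\
&\le(1-2q)E(\beta)+2qE(\beta^*)+2\lambda\|y-\bar y\|_1+O(1/n).
\end{aligned}$$
The last line uses the convexity of $P$ and the identities
$$z-\bar y=2q(\beta^*-\tfrac12\mathbf 1),\qquad\bar y-\tfrac12\mathbf 1=(1-2q)(\beta-\tfrac12\mathbf 1).$$
Taking expectations at equilibrium yields $\mathbb E[E(\beta)]-E(\beta^*)=O(n^{-1/2})$. Strong convexity of $E$ gives both the stated bound and the computability of $\beta^*$. ∎
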